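# A short proof of the Aubert–Vese existence theorem in image recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Aubert and Vese that the planar denoising energy with a strictly convex isotropic potential of linear growth and a Lipschitz datum has a unique minimizer in $W^{1,1}$. As in their statement, the potential $\phi$ is of class $C^2$ with $0<\phi''<1$. The domain may be any bounded Lipschitz domain. The proof rests on one interior $H^1$ estimate, in which the Euler equation is used to eliminate $\phi''$. Under the same hypotheses we then prove the convergence of the half-quadratic algorithm and, in an appendix, the interior Lipschitz and $H^2$ bounds.

**Key words.** image denoising, linear growth, interior estimates, half-quadratic minimization

**AMS subject classifications.** 35J62, 49J10, 49N60

## 1. Introduction

A standard way to remove noise from an image $p:\Omega\subset\mathbb R^2\to[0,1]$ is to minimize

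$$J(f)=\int_\Omega (f-p)^2\,dx+\int_\Omega\phi(|Df|)\,dx\quad\text{over}\quad \mathcal V=\{f\in L^2(\Omega):\ Df\in L^1(\Omega)^2\}.\tag{1.1}$$

To preserve edges, one takes a convex potential $\phi$ that grows only linearly. The gradients of a minimizing sequence may then concentrate, so the existence of a minimizer in $\mathcal V$ is a question of regularity.

The main theorem of Aubert and Vese [1, Theorem 4.8] concerns Lipschitz data, under the hypotheses recalled in section 2. It states that the minimizers $f_\varepsilon$ of $J(f)+\frac\varepsilon2\int_\Omega|Df|^2$ have a limit in $W^{1,1}(\Omega)\cap L^\infty(\Omega)$, and that this limit is the unique solution of (1.1).

Their proof constructs $f_\varepsilon$ by duality. It then takes interior $W^{1,\infty}$ and $H^2$ bounds from a variant of a singular perturbation lemma of Temam [7], which is quoted without proof. That lemma requires $\phi\in C^3$ and $\phi''(t)$ comparable to $(1+t^2)^{-3/2}$. These conditions do not follow from the hypotheses of the theorem, as $\phi(t)=\frac12\log\cosh t$ shows.

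We prove the theorem under its stated hypotheses, with no duality, no pointwise gradient estimate, and no relaxation to $BV$. An interior $H^1$ bound is enough to exclude concentration. When one derives it with a cutoff function, the only troublesome term is $\phi''(|Df|)f_{\nu\nu}$, where $\nu$ is the direction of the gradient. The Euler equation expresses this term through $f-p$ and the second derivative tangent to the level line, and both are easy to control.

Section 2 lists the hypotheses and discusses related work. Section 3 proves the estimate, and section 4 deduces the theorem. The rest of the paper consists of complements which that proof does not use. Section 5 treats the algorithm of [1], and Appendix A proves the interior $W^{1,\infty}$ and $H^2$ bounds without Temam's conditions.

## 2. The model. Hypotheses

We assume the following throughout.

**(H1)** $\Omega\subset\mathbb R^2$ is bounded and open, and $H^1(\Omega)$ is dense in $\mathcal V$ for the norm $\|f\|_{L^2}+\|Df\|_{L^1}$.

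**(H2)** $p\in W^{1,\infty}(\Omega)$ and $0\le p\le1$.

**(H3)** $\phi\in C^2(\mathbb R)$ is even and nondecreasing on $\mathbb R^+$, and $a_1|t|-b_1\le\phi(t)\le a_2|t|+b_2$ with $a_i>0$, $b_i\ge0$.

**(H4)** $0<\phi''<1$ on $\mathbb R$.

Hypotheses (H2)–(H4) are those of [1, Theorem 4.8]. The density in (H1) is also used there. It holds for every bounded Lipschitz domain, since $C^\infty(\overline\Omega)$ is then dense in $\mathcal V$.

Subtracting a constant, we suppose $\phi(0)=0$, so that $\phi\ge0$. Convexity and linear growth give $|\phi'|\le a_2$, and hence $J$ is continuous on $\mathcal V$. For $0\le\varepsilon\le1$, put

$$\phi_\varepsilon(t)=\phi(t)+\frac\varepsilon2t^2,\qquad A_\varepsilon(\xi)=\phi_\varepsilon'(|\xi|)\frac{\xi}{|\xi|},\qquad A_\varepsilon(0)=0.$$

The map $A_\varepsilon$ is the gradient of $\phi_\varepsilon(|\xi|)$ and is of class $C^1$. The symmetric matrix $DA_\varepsilon(\xi)$ has the eigenvalues

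$$\phi_\varepsilon''(|\xi|)\ \text{ along }\xi,\qquad \phi_\varepsilon'(|\xi|)/|\xi|\ \text{ along }\xi^\perp.\tag{2.1}$$

Both equal $\phi_\varepsilon''(0)$ at $\xi=0$, and both lie in $(\varepsilon,1+\varepsilon)$.

The closest argument we know is that of Bildhauer, Fuchs, Müller, and Tietz [4, section 2], which goes back to [3]. They obtain an interior $H^1$ bound with the same regularization and the same test function as ours. They allow merely bounded data, but assume a polynomial lower bound on the Hessian of the integrand and the upper bound $C/(1+|\xi|)$. It is this upper bound that controls their cutoff term. It can fail under (H3)–(H4), since $\phi''$ may have narrow peaks of fixed height going to infinity.

On convex domains, existence in $W^{1,1}$ follows from the work of Mercier [12] or of Łasica and Rybka [11]. The latter treat all convex integrands of linear growth. Their estimate is global, and needs $H^2$ regularity up to the boundary and an approximation of the domain. For the total variation, Porretta [13] proves Lipschitz estimates by Bernstein's method, and Sobolev estimates on convex domains. Both [11] and [13] point out the difficulty of localizing their integral estimates.

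Our contribution to the existence proof is inequality (3.6), which provides this localization for isotropic potentials. Solving an equation for the normal second derivative is a classical device; see [6] for related second-order identities for isotropic operators. The form (3.5) of the equation appears in [1, section 2], where it motivates the model.

## 3. The regularized problem. An interior estimate

Let $0<\varepsilon\le1$. The functional

$$J_\varepsilon(f)=J(f)+\frac\varepsilon2\int_\Omega|Df|^2$$

is continuous, coercive, and strictly convex on $H^1(\Omega)$. It therefore has a unique minimizer $f_\varepsilon$, which is the function so denoted in [1, (4.29)–(4.30)]. In this section we write $f=f_\varepsilon$ and $\sigma=A_\varepsilon(Df)$. The Euler equation is

$$\int_\Omega\sigma\cdot Dv+2\int_\Omega(f-p)v=0\qquad\forall v\in H^1(\Omega).\tag{3.1}$$

**Lemma 3.1.** *We have $0\le f\le1$, $\int_\Omega\sigma\cdot Df\le|\Omega|/2$, and $f\in H^2_{\rm loc}(\Omega)$.*

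*Proof.* Truncating $f$ at $0$ and $1$ does not increase $J_\varepsilon$, so the first assertion follows from uniqueness. For the second, take $v=f$ in (3.1) and use $2(p-f)f\le p^2/2\le1/2$.

The third is the usual difference quotient argument. Let $\eta\in C_c^\infty(\Omega)$ and $\Delta_hg=g(\cdot+h)-g$, with $h$ small. Test the equation $\operatorname{div}\Delta_h\sigma=2\Delta_h(f-p)$ with $\eta^2\Delta_hf$. Since $\varepsilon I\le DA_\varepsilon\le2I$ and $f,p\in H^1$, we get

$$\varepsilon\|\eta\,\Delta_hDf\|_{L^2}^2\le C|h|\,\|\eta\,\Delta_hDf\|_{L^2}+C|h|^2,$$

with $C$ independent of $h$. Thus $\|\eta\,\Delta_hDf\|_{L^2}=O(|h|)$ for fixed $\varepsilon$. ∎

By the chain rule, $\sigma\in H^1_{\rm loc}$ and $\partial_k\sigma=DA_\varepsilon(Df)\,\partial_kDf$. Set

$$Q=\sum_{k=1}^2\partial_k\sigma\cdot\partial_kDf\ \ge0.$$

**Proposition 3.2.** *For every $\eta\in C_c^\infty(\Omega)$,*

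$$\int_\Omega\eta^2\Big(|Df|^2+\frac Q2\Big)\le2\int_\Omega\eta^2|Dp|^2+9\,|\Omega|\,\|D\eta\|_\infty^2.\tag{3.2}$$

*Proof.* Differentiating (3.1) gives $\int\partial_k\sigma\cdot Dv+2\int\partial_k(f-p)\,v=0$ for $v\in C_c^\infty(\Omega)$, and hence for compactly supported $v\in H^1(\Omega)$. Take $v=\eta^2\partial_kf$ and sum over $k$. With $X=\sum_k\partial_kf\,\partial_k\sigma$, this gives

$$\int_\Omega\eta^2\big(Q+2|Df|^2\big)=2\int_\Omega\eta^2Dp\cdot Df-2\int_\Omega\eta\,X\cdot D\eta.\tag{3.3}$$

We estimate $X$ almost everywhere. At a point where $w=|Df|\neq0$, let $\nu=Df/w$ and let $\tau$ be $\nu$ rotated by $\pi/2$. Write $f_{\nu\tau}=D^2f\,\nu\cdot\tau$, and so on. Put $\alpha=\phi_\varepsilon'(w)/w$ and $\beta=\phi_\varepsilon''(w)$. By (2.1),

$$X=w\,(\beta f_{\nu\nu}\,\nu+\alpha f_{\nu\tau}\,\tau),\qquad Q=\beta(f_{\nu\nu}^2+f_{\nu\tau}^2)+\alpha(f_{\nu\tau}^2+f_{\tau\tau}^2),\tag{3.4}$$

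and the equation $\operatorname{div}\sigma=2(f-p)$ reads

$$\beta f_{\nu\nu}+\alpha f_{\tau\tau}=2(f-p).\tag{3.5}$$

Substituting (3.5) into $X$ eliminates $\beta$:

$$X=2(f-p)Df+\alpha w\,(f_{\nu\tau}\,\tau-f_{\tau\tau}\,\nu).$$

Since $|f-p|\le1$ and $\alpha w^2=\sigma\cdot Df$, it follows that

$$|X|\le2|Df|+\sqrt{(\sigma\cdot Df)\,Q}.\tag{3.6}$$

This also holds where $Df=0$, because $X=0$ there.

Young's inequality now gives

$$2|\eta\,X\cdot D\eta|\le\tfrac12\eta^2\big(|Df|^2+Q\big)+\big(8+2\,\sigma\cdot Df\big)|D\eta|^2$$

and $2Dp\cdot Df\le\frac12|Df|^2+2|Dp|^2$. Insert these into (3.3) and use $\int_\Omega\sigma\cdot Df\le|\Omega|/2$. ∎

## 4. Existence and uniqueness of the minimizer

**Theorem 4.1.** *Assume* (H1)–(H4). *As $\varepsilon\to0$, the functions $f_\varepsilon$ converge in $L^2(\Omega)$ to a function $f_0\in W^{1,1}(\Omega)\cap L^\infty(\Omega)$ with $0\le f_0\le1$. This function is the unique minimizer of $J$ on $\mathcal V$.*

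*Proof.* Let $m=\inf_{\mathcal V}J$. For every $g\in H^1(\Omega)$,

$$J(f_\varepsilon)\le J_\varepsilon(f_\varepsilon)\le J_\varepsilon(g)\longrightarrow J(g).$$

By (H1) and the continuity of $J$, we conclude that $J(f_\varepsilon)\to m$. By convexity of the second term of $J$,

$$\tfrac12\|f-g\|_{L^2}^2\le J(f)+J(g)-2J\Big(\frac{f+g}2\Big)\le J(f)+J(g)-2m\qquad\forall f,g\in\mathcal V.\tag{4.1}$$

Hence there is at most one minimizer, and $f_\varepsilon$ is Cauchy in $L^2(\Omega)$. Its limit $f_0$ satisfies $0\le f_0\le1$.

Let $\mathcal O\Subset\Omega$ be open. By (3.2), $f_\varepsilon$ is bounded in $H^1(\mathcal O)$, so $f_0\in H^1(\mathcal O)$ and $f_\varepsilon\rightharpoonup f_0$ in that space. A continuous convex functional is weakly lower semicontinuous, and $\phi\ge0$. Therefore

$$\int_{\mathcal O}\big((f_0-p)^2+\phi(|Df_0|)\big)\le\liminf_{\varepsilon\to0}J(f_\varepsilon)=m.$$

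Let $\mathcal O$ increase to $\Omega$. The lower bound in (H3) gives $Df_0\in L^1(\Omega)^2$. Thus $f_0\in\mathcal V$ and $J(f_0)=m$. ∎

In [1], $f_0$ is defined as the limit of a subsequence of $f_\varepsilon$, so it is the function just obtained. This completes the proof of [1, Theorem 4.8].

*Remarks.*

(1) The proof uses only $0\le p\le1$ and $p\in H^1_{\rm loc}(\Omega)$ in place of (H2).

(2) Problem (1.1) has a unique solution on every bounded open set, even if the density in (H1) fails. Exhaust $\Omega$ by Lipschitz open sets $\Omega_j$, and let $g_j$ be the minimizer on $\Omega_j$. Then $0\le g_j\le1$, and the bound on $\int\eta^2|Df|^2$ in (3.2) passes to $g_j$. So a subsequence converges weakly in $H^1_{\rm loc}(\Omega)$. The energy of $g_j$ on $\Omega_j$ is at most $m$, and the last paragraph of the proof shows that the limit is a minimizer. Uniqueness follows from (4.1).

## 5. Convergence of the half-quadratic algorithm

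Write $\Phi(\xi)=\phi(|\xi|)$ and $A=A_0$. The algorithm of [1, section 5] is a continuous version of that of Geman and Yang [8]. It starts from $f^0\in H^1(\Omega)$, sets $b^{n+1}=Df^n-A(Df^n)$, and defines $f^{n+1}\in H^1(\Omega)$ by the coercive linear problem

$$\int_\Omega(Df^{n+1}-b^{n+1})\cdot Dv+2\int_\Omega(f^{n+1}-p)v=0\qquad\forall v\in H^1(\Omega).\tag{5.1}$$

We first show that it suffices to prove $J(f^n)\to J(f_0)$. This is a simple case of a principle of Visintin [14].

**Lemma 5.1.** *If $g_n\in\mathcal V$ and $J(g_n)\to J(f_0)$, then $g_n\to f_0$ in $L^2(\Omega)$, $\int_\Omega\Phi(Dg_n)\to\int_\Omega\Phi(Df_0)$, and $Dg_n\to Df_0$ in $L^1(\Omega)^2$.*

*Proof.* The first limit follows from (4.1), and it implies the second. Let

$$E(\xi,\zeta)=\Phi(\xi+\zeta)-\Phi(\xi)-A(\xi)\cdot\zeta\ \ge0.$$

Since $A$ is bounded, $f_0$ satisfies the Euler equation of $J$ against all $v\in\mathcal V$. Hence

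$$J(g_n)-J(f_0)=\|g_n-f_0\|_{L^2}^2+\int_\Omega E(Df_0,Dg_n-Df_0).$$

By strict convexity, $E$ has a positive lower bound on $\{|\xi|\le R,\ |\zeta|\ge\rho\}$ for all $R,\rho>0$. Thus $Dg_n\to Df_0$ in measure. Scheffé's lemma gives $\Phi(Dg_n)\to\Phi(Df_0)$ in $L^1$. By (H3), the $Dg_n$ are then uniformly integrable, and so they converge in $L^1$. ∎

**Theorem 5.2.** *Assume* (H1)–(H4). *Then $f^n\to f_0$ in $L^2(\Omega)$, $\int_\Omega\Phi(Df^n)\to\int_\Omega\Phi(Df_0)$, and $Df^n\to Df_0$ in $L^1(\Omega)^2$. If moreover $f_0\in H^1(\Omega)$, then $Df^n\rightharpoonup Df_0$ in $L^2(\Omega)^2$.*

This contains [1, Theorem 5.4], where $f_0\in H^1(\Omega)$ is assumed for all four conclusions. The proof is the standard one for the proximal gradient method; see Beck and Teboulle [2].

*Proof.* Let $g\in H^1(\Omega)$ and $v=f^{n+1}-g$. Since $0\le D^2\Phi\le I$,

$$\Phi(Df^{n+1})-\Phi(Dg)\le A(Df^n)\cdot Dv+\tfrac12|Df^{n+1}-Df^n|^2.$$

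Also $(f^{n+1}-p)^2-(g-p)^2\le2(f^{n+1}-p)v$. Adding, integrating, and using (5.1), we find

$$\begin{aligned}J(f^{n+1})-J(g)&\le\int_\Omega\Big((Df^n-Df^{n+1})\cdot Dv+\tfrac12|Df^{n+1}-Df^n|^2\Big)\\&=\tfrac12\|Df^n-Dg\|_{L^2}^2-\tfrac12\|Df^{n+1}-Dg\|_{L^2}^2.\end{aligned}\tag{5.2}$$

The choice $g=f^n$ shows that $J(f^n)$ is nonincreasing. Summing (5.2) for fixed $g$ then gives

$$J(f^n)\le J(g)+\frac1{2n}\|Df^0-Dg\|_{L^2}^2.$$

By (H1), $J(f^n)\to J(f_0)$, and Lemma 5.1 applies. If $f_0\in H^1(\Omega)$, then (5.2) with $g=f_0$ bounds $Df^n$ in $L^2$, which gives the weak convergence. ∎

## Appendix A. Interior Lipschitz and $H^2$ bounds

The bounds of [1, Proposition 4.7] were not needed above. We prove them here under (H1)–(H4), so that the regularity asserted in [1] is recovered as well. The method is the doubling of variables with a concave modulus, due to Ishii and Lions [10]. For the total variation, interior Lipschitz bounds are proved in [5] and [13].

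Let $L=\|Dp\|_\infty$, and fix $s_0$ with $0<s_0\le\phi'(1)$.

**Lemma A.1.** *There are $\mu>0$ and $K_0\ge1$, depending only on $a_2$, $s_0$, and $L$, with the following property. Suppose that $u=f_\varepsilon$ is in $C^2(\Omega)$, that $K=|Du(x_0)|\ge K_0$, and that the closed disk $B$ of center $x_0$ and radius $K^{-1/2}$ lies in $\Omega$. Then $\max_B|Du|>(1+\mu)K$.*

*Proof.* Take $x_0=0$ and $0<\mu\le1/30$, and suppose that $|Du|\le(1+\mu)K$ on $B$. Below, $C$, the constants in $O(\cdot)$, and the size required of $K_0$ depend only on $a_2$, $s_0$, and $L$. In particular, they do not depend on $\mu$ or $\varepsilon$.

*Step 1: an interior maximum.* Put

$$z=u-p(0),\qquad v=z+\frac\mu3z^3,\qquad k(x)=(1-\mu)K+40\mu K^2|x|^2.$$

The cubic term will be used in Step 3. Since $|z|\le1$, we have $|Dv|\le(1+3\mu)K$ on $B$. Also $|Dv(0)|\ge K$. With $d=|x-y|$, maximize

$$v(y)-v(x)-k(x)\,d+3\mu K^2d^2$$

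over $x,y\in B$ with $d\le2/K$. The maximum is positive, as one sees by taking $x=0$ and $y$ a small positive multiple of $Dv(0)$.

Fix a maximum point $(x,y)$ and let $\delta=u(y)-u(x)$. Then $d>0$, $0<\delta\le1$, and

$$(1-7\mu+40\mu K|x|^2)\,Kd<v(y)-v(x)\le\min\{(1+3\mu)Kd,\ (1+\mu)\delta\}.$$

It follows that

$$|x|<\tfrac12K^{-1/2},\qquad Kd<2\delta\le2.\tag{A.1}$$

For $K\ge16$ the maximum is therefore interior.

Let $e=(y-x)/d$ and $q=k(x)-6\mu K^2d\in[K/2,2K]$. We have $|Dk(x)|\le40\mu K^{3/2}$, and the first-order conditions are

$$Dv(y)=qe,\qquad Dv(x)=qe-d\,Dk(x)=qe+O(\mu\delta\sqrt K).\tag{A.2}$$

Define $w,\nu,\tau$ for $u$ as in section 3, and put $s=\phi_\varepsilon'(w)$ and $H=2(u-p)$. The indices $1$ and $2$ denote values at $x$ and $y$. For $K_0$ large, (A.2) gives

$$1\le w_i\le2K,\qquad s_0\le s_i\le a_2+2\varepsilon K,\qquad \nu_2=e,\qquad|\nu_1-\nu_2|=|\tau_1-\tau_2|\le C\mu\sqrt K\,d.$$

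*Step 2: second-order conditions.* Move the maximum point to $(x+t\xi,\,y+t\xi')$. Let $c=\xi'-\xi$, and let $c_\perp$ be its component orthogonal to $e$. Differentiating twice at $t=0$ gives

$$v_{\xi'\xi'}(y)-v_{\xi\xi}(x)\le80\mu K^2d\,|\xi|^2+2(Dk(x)\cdot\xi)(e\cdot c)+\frac qd|c_\perp|^2-6\mu K^2(e\cdot c)^2.$$

The choices $(\xi,\xi')=(0,\nu_2)$, $(\nu_1,0)$, and $(\tau_1,\tau_2)$ yield, respectively,

$$v_{\nu\nu}(y)\le-6\mu K^2,\qquad v_{\nu\nu}(x)\ge6\mu K^2-C\mu K^{3/2},\qquad v_{\tau\tau}(y)-v_{\tau\tau}(x)\le C\mu K\delta.\tag{A.3}$$

Now $v_{\nu\nu}=(1+\mu z^2)u_{\nu\nu}+2\mu zw^2$, and $|2\mu zw^2|\le3\mu K^2$. For $K_0$ large we obtain $u_{\nu\nu}(y)\le-\mu K^2$ and $u_{\nu\nu}(x)\ge0$.

Since $u_{\tau\tau}/w=v_{\tau\tau}/|Dv|$, equation (3.5) reads

$$\phi_\varepsilon''(w)\,u_{\nu\nu}+s\,\frac{v_{\tau\tau}}{|Dv|}=H.$$

Using $\phi_\varepsilon''\ge\varepsilon$, $|H|\le2$, and (A.2), we deduce

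$$v_{\tau\tau}(y)\ge q\,\frac{H_2+\varepsilon\mu K^2}{s_2},\qquad v_{\tau\tau}(x)\le q\,\frac{H_1}{s_1}+C\mu\delta\sqrt K.$$

Insert these into the last inequality of (A.3) and multiply by $s_2/q$:

$$H_2+\varepsilon\mu K^2-H_1\frac{s_2}{s_1}\le C\mu\delta\,(a_2+2\varepsilon K).$$

For $K_0$ large, the term in $\varepsilon$ on the left dominates the one on the right. Hence $H_2s_1-H_1s_2\le C\mu\delta s_1$. With $\bar H=(H_1+H_2)/2$ and $\bar s=(s_1+s_2)/2$, the left side of this inequality equals $(H_2-H_1)\bar s-\bar H(s_2-s_1)$. Therefore

$$H_2-H_1\le C\mu\delta+\bar H\,(s_2-s_1)/\bar s.\tag{A.4}$$

*Step 3: the last term of* (A.4). Let $t=\sqrt K\,(z_1+z_2)/2$. Since $|p-p(0)|\le LK^{-1/2}$ on $B$,

$$\bar H=K^{-1/2}\big(2t+O(1)\big).$$

By (A.2) and $z_2^2-z_1^2=2\delta tK^{-1/2}$,

$$w_2-w_1=\frac q{1+\mu z_2^2}-\frac q{1+\mu z_1^2}+O(\mu\delta\sqrt K)=-\mu\delta\sqrt K\,\big(\gamma t+O(1)\big),$$

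where

$$\gamma=\frac{2q}{K(1+\mu z_1^2)(1+\mu z_2^2)}\in[\tfrac12,4].$$

Consequently

$$\bar H(w_2-w_1)\le\mu\delta\,(-t^2+C|t|+C)\le C\mu\delta.$$

By (H4), $s_2-s_1=\lambda(w_2-w_1)$ with $0\le\lambda\le2$. So (A.4) gives $H_2-H_1\le C\mu\delta$.

On the other hand, (A.1) gives $H_2-H_1\ge2\delta-2Ld\ge\delta$ when $K\ge4L$. This is a contradiction once $\mu<1/C$. ∎

**Proposition A.2.** *Assume* (H1)–(H4). *There is a constant $C$, depending only on $\phi$ and $L$, such that for $0<\varepsilon\le1$,*

$$|Df_\varepsilon(x)|\le C\big(1+\operatorname{dist}(x,\partial\Omega)^{-2}\big)\quad\text{a.e. in }\Omega.\tag{A.5}$$

*Moreover, $f_\varepsilon$ is bounded in $H^2(\mathcal O)$, uniformly in $\varepsilon$, for every open $\mathcal O\Subset\Omega$.*

*Proof.* Suppose first that $\phi$ is smooth. We use two classical facts about a weak solution $g\in H^1_{\rm loc}$ of $\operatorname{div}(M\,Dg)=\operatorname{div}F$, with $M$ bounded and uniformly elliptic [9, Chapter 8]. If $F$ is bounded, then $g$ is locally Hölder continuous. If $M$ and $F$ are locally Hölder continuous, then $g\in C^1$. Apply these in turn to $g=\partial_kf_\varepsilon$, with $M=DA_\varepsilon(Df_\varepsilon)$ and $F=2(f_\varepsilon-p)e_k$, where $e_k$ is the $k$th basis vector. They give $f_\varepsilon\in C^2(\Omega)$.

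Suppose that $K=|Df_\varepsilon(x_0)|\ge K_0$ and

$$\operatorname{dist}(x_0,\partial\Omega)>R:=K^{-1/2}\sum_{j\ge0}(1+\mu)^{-j/2}.$$

Repeated use of Lemma A.1 produces points $x_j$ with $|x_j-x_0|\le R$ and $|Df_\varepsilon(x_j)|\ge(1+\mu)^jK$. This contradicts the continuity of $Df_\varepsilon$, and (A.5) follows.

For general $\phi$, convolve with even mollifiers. The resulting potentials converge uniformly to $\phi$ and satisfy (H3)–(H4) with the same $a_2$. For small mollification radius they all admit $s_0=\phi'(1)/2$. For fixed $\varepsilon$, the corresponding minimizers form a minimizing sequence for $J_\varepsilon$. They converge to $f_\varepsilon$ in $L^2$, by (4.1) applied to $J_\varepsilon$ on $H^1(\Omega)$, and (A.5) passes to the limit.

Finally, (A.5) gives $|Df_\varepsilon|\le K_{\mathcal O}$ on $\mathcal O$, with $K_{\mathcal O}$ independent of $\varepsilon$. Both eigenvalues in (2.1) are then at least $c=\min_{[0,K_{\mathcal O}]}\phi''>0$. Thus $Q\ge c|D^2f_\varepsilon|^2$ on $\mathcal O$, and (3.2) gives the $H^2$ bound. ∎

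*Remark.* It follows that $f_0\in W^{1,\infty}_{\rm loc}(\Omega)\cap H^2_{\rm loc}(\Omega)$. By Lemma 5.1, $f_\varepsilon\to f_0$ in $W^{1,1}(\Omega)$, so $f_\varepsilon$ and $Df_\varepsilon$ converge almost everywhere along a subsequence. With the bounds above, the convergence is also weak-star in $L^\infty(\Omega)$ and $W^{1,\infty}(\mathcal O)$, weak in $H^2(\mathcal O)$, and strong in $H^1(\mathcal O)$. This gives all the convergences listed in [1, (4.37)–(4.43)].
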